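\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\nm}[1]{\textup{[#1]}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\KW}{\mathbf{KW}}

\begin{document}
\title{Putting the Names Back in the Axioms: Limits of Frame Completeness in Term-Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We work in Achen's two-sorted term-modal logic, with constant domains, non-rigid constants and a fixed finite number $n\geq2$ of agents. A modal axiom may there be indexed by a quantified variable or, in Hintikka's manner, by a name $a$. For every Geach axiom $P_a^kK_a^lp\to K_a^mP_a^rp$ we decide whether the full two-sorted logic of its frames is recursively enumerable. In three explicit cases it is, and the frames are first-order definable. In all other cases the logic is $\Pi^1_1$-complete. Thus no effective calculus is sound and complete for the frames of $K_aK_aK_ap\to K_ap$. The same holds for the transitive frames that validate positive introspection under the hypothesis that $a$ knows who she is, and knows that she does. Finally, if uncountable object domains are admitted, one variable-free axiom in $K_a$ defines frames whose logic is many-one equivalent to full second-order validity.
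\end{abstract}

\begin{center}
\emph{``Who in the world am I? Ah, that's the great puzzle!''}\\[1ex]
-- Alice
\end{center}

\tableofcontents

\section{Introduction}

A person who has lost her memory may know a great deal and still not know that she is the one called $a$. Hintikka saw that this matters for the logic of knowledge, and he accepted positive introspection only for subjects who know who they are \cite{Hintikka}. In the two-sorted term-modal logic of Achen \cite{Achen} the point becomes exact. Agents belong to the domain, variables are rigid and constants are not, so introspection can be written in two ways:
\[
\forall x(K_xp\to K_xK_xp)\qquad\text{and}\qquad K_ap\to K_aK_ap .
\]
The first characterizes the transitive frames, while the second fails on some of them \cite[Lemma 12 and Proposition 7]{Achen}. Achen treats completeness for the first form and expects the method to carry over easily to other logics. One might suppose that axioms of the second form only call for different frame conditions and another run of the same argument.

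We test this on the Geach axioms, the classical family for which correspondence and completeness go through uniformly \cite{LS,Sahlqvist}. Writing $P_a$ for $\neg K_a\neg$, these are
\[
G(k,l,m,r):\qquad P_a^kK_a^lp\to K_a^mP_a^rp\qquad(k,l,m,r\geq0).
\]
Call such an axiom \emph{tame} if at least one of the following holds:
\begin{enumerate}
\item[(T1)] $l\leq2$, $r\leq2$ and $l+r\leq3$;
\item[(T2)] $km=0$ and $k+l=m+r$;
\item[(T3)] $k=m=0$ and $\{l,r\}=\{1,3\}$.
\end{enumerate}
Our main result, Theorem \ref{thm:geach}, holds for each fixed finite number $n\geq2$ of agents. The frames of a tame axiom are first-order definable, and their logic is recursively enumerable. The frames of every other Geach axiom have a $\Pi^1_1$-complete logic, so that no effective stock of axioms and finitary rules is sound and complete for them. With a quantified variable in place of $a$, or with only one agent, all these logics are recursively enumerable.

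The usual axioms $\mathbf{T},\mathbf{D},\mathbf{B},\mathbf{4},\mathbf{5}$ are tame, and so is $K_aK_ap\to K_ap$, but $K_aK_aK_ap\to K_ap$ is not. The border is not monotone: of
\[
p\to P_a^3p,\qquad K_ap\to P_a^3p,\qquad K_a^2p\to P_a^3p,
\]
only the middle one is tame.

Two further results accompany the classification. Outside the Geach family, and with uncountable domains admitted, a variable-free axiom already reaches full second-order logic (Theorem \ref{thm:so}). Moreover, the phenomenon occurs in Hintikka's own example. Let $\KW$ be the ``Knowing Who'' formula $\exists xK_a(x=a)$. Proposition 8 of \cite{Achen} states that assuming $\KW$ restores introspection on transitive frames. We give a counterexample, and then show that the transitive frames validating
\[
\KW\wedge K_a\KW\to(K_ap\to K_aK_ap)
\]
have a $\Pi^1_1$-complete logic (Theorem \ref{thm:who}).

Term-modal logic is due to Fitting, Thalmann and Voronkov \cite{FTV}. The closest earlier work is \cite{Achen} and its development by Liberman, Achen and Rendsvig \cite{LAR}, who also point out that non-rigidity affects the frame axioms. Wang and Seligman \cite{WS} axiomatize a logic of non-rigid names over $\mathbf{S5}$ frames. These works start from familiar frames and ask which principles about names survive there. We know of no earlier classification in the opposite direction. Sawasaki \cite{Sawasaki} showed that the basic calculus of \cite{LAR}, which comes from \cite{Achen}, misses a first-order law of equality. That concerns a particular calculus, whereas our lower bounds concern all effective ones, and we use no completeness theorem from these papers. Rybakov and Shkatov \cite{RS} showed that a Kripke complete predicate modal logic can be recursively enumerable without being the logic of any first-order definable class. So it would not have been enough to prove that our frame classes are undefinable.

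Several of our tools have a history. Non-colourability occurs as a modal frame condition in Hughes \cite{Hughes}. Whether every colouring of a graph contains a given pattern is the problem of answering queries under a covering axiom, which Gerasimova et al.\ \cite{Gerasimova} classify for path-shaped queries. Chains along which a colour must change somewhere are a standard device in that area. In our setting the colours select edges, and the condition has to hold at all worlds at once. Refuting axiomatizability by pinning down the standard numbers is an old method in quantified modal logic, see e.g.\ \cite{Cresswell}. The reduction of second-order logic to modal frame validity goes back to Thomason \cite{Thomason}, who used propositional variables.

Section 2 fixes the language and semantics. Section 3 contains three lemmas, which Section 4 turns into a criterion for axiomatizability. The Geach axioms are classified in Section 5, Section 6 gives the second-order example, and Section 7 returns to Hintikka.

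\subsection{A Short Guide to the Proof of the Classification}

An interpretation of $a$ colours the worlds by agents, and frame validity quantifies over all colourings. By compactness, each instance of a valid Geach axiom has a finite \emph{certificate}, a set of worlds that contains a witness whatever the colouring (Lemma \ref{lem:cert}). Everything turns on the size of certificates. If it is bounded, the frames are first-order definable. If it is not, we mirror the frame in the object sort (Lemma \ref{lem:mirror}) and use certificates as yardsticks: a number below the size of a smallest certificate must be standard (Lemma \ref{lem:standard}).

For a tame axiom, a colouring that avoids all witnesses can be sought locally (Proposition \ref{prop:tame}). For any other axiom we build a gadget in which one instance holds only because a long chain must change colour somewhere (Lemma \ref{lem:gadget}). We then satisfy all the remaining instances without creating a shortcut (Lemma \ref{lem:completion}).

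\section{The Language and Its Semantics}

Throughout, $n\geq2$ is fixed and $\A=\{1,\dots,n\}$ is the set of agents.

\begin{defn}\nm{Language}
There are two sorts, agents and objects, with countably infinitely many variables, constants, function symbols and relation symbols of each sort or arity. Formulas are built from atomic formulas, equalities included, by $\neg$, $\to$, $\forall$ and the operators $K_t$, where $t$ is an agent term. We put $P_t=\neg K_t\neg$.
\end{defn}

\begin{defn}\nm{Frames and Models}
A \emph{skeleton} is a structure $F=(W,R_1,\dots,R_n)$ with $W\neq\emptyset$ and $R_i\subseteq W^2$. A \emph{frame} is a skeleton together with a non-empty set $D$ of objects, disjoint from $\A$. A \emph{model} adds, at each world, an interpretation of the non-logical symbols over $\A$ and $D$. Valuations of variables do not depend on the world. The first-order truth clauses are the usual ones. The formula $K_t\phi$ is true at $w$ iff $\phi$ is true at all $R_i$-successors of $w$, where $i$ is the value of $t$ at $w$.
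\end{defn}

This is the semantics of \cite{Achen}, except that we follow \cite{LAR} in not requiring valuations to be surjective. That requirement would make $D$ countable. Only Theorem \ref{thm:so} needs uncountable domains. We write $R(w)$ for the set of $R$-successors of $w$. The \emph{object structure at $w$} is the first-order structure on $D$ given by the purely object-sorted symbols at $w$.

Fix an agent constant $a$. Let $p$ be an atomic sentence made from an object predicate and an object constant that are used for nothing else, so that its truth set can be any set of worlds.

\begin{defn}\nm{Agent Formulas}
An \emph{agent formula} is built from $p$ and equalities by connectives, agent quantifiers and modal operators, where the terms in equalities and indices are agent variables or $a$. An \emph{agent sentence} is an agent formula without free variables.
\end{defn}

The truth of an agent sentence depends only on the skeleton, the truth set $V$ of $p$, and the \emph{colouring} $c:W\to\A$ that gives the value of $a$ at each world. The operator $K_a$ is the ordinary box of the relation
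\[
R_c=\{(w,w')\mid wR_{c(w)}w'\}.
\]

\begin{defn}\nm{The Logic of an Axiom}
An agent sentence $\phi$ is \emph{valid at $w$} in $F$ if it is true at $w$ for all $c$ and $V$. The class $\Fr(\phi)$ consists of the skeletons in which $\phi$ is valid at every world. The logic $L(\phi)$ is the set of sentences of the full language that are true throughout every model whose skeleton is in $\Fr(\phi)$.
\end{defn}

Thus $L(\phi)$ is the logic of the frames that $\phi$ characterizes in the sense of \cite{Achen}. The language has no rigid names for agents, so $\Fr(\phi)$ is closed under permuting $R_1,\dots,R_n$.

We shall use the \emph{standard translation} \cite{BRV}. A model is a first-order structure with sorts for worlds, agents and objects, in which every non-logical symbol takes an extra world argument and the $n$ agents are named. Truth of a sentence at a world is then expressed by a first-order formula computable from the sentence. By G\"odel's completeness theorem,
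\begin{equation}\label{eq:re}
\text{if one first-order sentence defines $\Fr(\phi)$, then $L(\phi)$ is r.e.}
\end{equation}

\section{Three Preparatory Lemmas}

\begin{defn}\nm{Simple Sentences and Certificates}
An agent sentence $\phi$ is \emph{simple} if there is a quantifier-free formula $\theta(x,\bar y,\bar z)$, in equality, $R_1,\dots,R_n$ and the unary predicates $c(\cdot)=i$, such that for all $F$, $c$ and $w$,
\[
\phi\text{ is true at $w$ for every $V$}\quad\text{iff}\quad(F,c)\models\forall\bar y\,\exists\bar z\,\theta(w,\bar y,\bar z).
\]
Fix such a $\theta$. An \emph{instance at $w$} is a tuple $(w,\bar u)$ of values for $x,\bar y$. A \emph{certificate} for it is a finite $S\subseteq W$ such that, for every colouring $c$, some tuple $\bar z$ from $S$ satisfies $(F,c)\models\theta(w,\bar u,\bar z)$. The \emph{rank} of the instance is the least size of a certificate, or $\infty$ if there is none.
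\end{defn}

The first lemma is the compactness argument of de Bruijn and Erd\H{o}s \cite{BE}.

\begin{lem}\label{lem:cert}\nm{Certificates}
Let $\phi$ be simple.
\begin{enumerate}
\item[(i)] $\phi$ is valid at $w$ iff every instance at $w$ has a certificate.
\item[(ii)] For each $N$ there is a first-order formula $\sy{Rk}_N(x,\bar y)$ in the language of skeletons which says that the rank is at most $N$.
\item[(iii)] Passing to an elementary substructure preserves ranks and membership in $\Fr(\phi)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix an instance at $w$. For each $\bar z$, the colourings satisfying $\theta(w,\bar u,\bar z)$ form an open subset of the compact space $\A^W$. If $\phi$ is valid at $w$, these sets cover the space. Finitely many of them then do, and their tuples make up a certificate. The converse is immediate.

(ii) Quantify existentially over the at most $N$ members of $S$. Only the colours of these worlds and of $w,\bar u$ matter. So the quantifier over colourings becomes a finite conjunction over assignments of colours to variables, each guarded by the condition that variables of different colours have different values.

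(iii) follows from (i) and (ii).
\end{proof}

Next we let the objects describe the frame. Choose object-sorted symbols as follows: a unary predicate $\sy{Wld}$, binary predicates $E_1,\dots,E_n$ and a constant $e$. A first-order structure $H$ for these and possibly further object-sorted symbols is a \emph{chart} if $e^H\in\sy{Wld}^H$ and each $E_i^H$ is a relation on $\sy{Wld}^H$. Its skeleton is $\sk(H)=(\sy{Wld}^H,E_1^H,\dots,E_n^H)$.

Let $\phi$ be any agent sentence and $d$ its modal depth. Write $\Box\psi$ for $\forall xK_x\psi$ with $x$ fresh, and $\Box^{\leq d}\psi$ for $\bigwedge_{j\leq d}\Box^j\psi$. Let $\sy{Map}$ be the conjunction of the first-order sentence defining charts with
\begin{align*}
\exists x_1\dots x_n\Big[\bigwedge_{i<j}x_i\neq x_j
&\wedge\bigwedge_i\forall y\forall z\big(E_i(y,z)\to\Box^{\leq d}(e=y\to P_{x_i}(e=z))\big)\\
&\wedge\bigwedge_i\forall y\forall z\big(\neg E_i(y,z)\to\Box^{\leq d}(e=y\to\neg P_{x_i}(e=z))\big)\Big].
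\end{align*}

\begin{lem}\label{lem:mirror}\nm{Mirror}
\begin{enumerate}
\item[(i)] Let $\sy{Map}$ be true at $w_0$ in a model with skeleton in $\Fr(\phi)$, and let $H$ be the object structure at $w_0$. Then $\phi$ is valid in $\sk(H)$ at $e^H$ and at every successor of $e^H$.
\item[(ii)] For every chart $H$ there is a model with skeleton $\sk(H)$ and a world at which $\sy{Map}$ is true and the object structure is $H$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Renumber the agents so that the witness for $x_i$ is $i$. Let $h(w)$ be the value of $e$ at $w$. Since variables are rigid, $\sy{Map}$ gives
\begin{equation}\label{eq:morph}
h[R_i(w)]=E_i^H(h(w))
\end{equation}
for all $i$ and all $w$ within $d$ steps of $w_0$. In particular $h$ sends the worlds within $d+1$ steps of $w_0$ into $\sy{Wld}^H$.

Take a colouring and a truth set on $\sk(H)$. Pull them back along $h$ to these worlds, and extend them arbitrarily to the others. We claim that an agent formula of modal depth $j\leq d$ has the same truth value at $w$ and at $h(w)$, under the same valuation, whenever $w$ is within $d+1-j$ steps of $w_0$. This follows by induction on the formula. The atoms agree by construction. In the modal step the index denotes the same agent at $w$ and $h(w)$, and \eqref{eq:morph} applies.

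Now $e^H$ and each of its successors is $h(w)$ for some $w$ within one step of $w_0$. Since $\phi$ is valid at $w$, it is true at $h(w)$.

(ii) Take $\sk(H)$ as skeleton and the universe of $H$ as object domain. Let $e$ denote $w$ at the world $w$, and interpret the other symbols of $H$ everywhere as in $H$. The world $e^H$ is as required.
\end{proof}

For the third lemma let $\phi$ be simple. Add to the object signature the symbols of arithmetic, a unary predicate $X$, and binary predicates $\sy{Mem},\sy{Size},\sy{Col}_1,\dots,\sy{Col}_n$. Recall that $\mathrm{PA}^-$ is a finite theory true in $\mathbb N$, that each of its models has the standard numbers as an initial segment, and that $\Delta_0$ formulas with standard parameters have the same truth value there as in $\mathbb N$ \cite[Chapter 2]{Kaye}. Let $\Gamma$ be the conjunction of $\mathrm{PA}^-$ with the following:
\begin{enumerate}
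\item[($\Gamma$1)] $\exists s\,\sy{Size}(s,0)$;
\item[($\Gamma$2)] if $\sy{Size}(s,j)$, then for every $y$ there is an $s'$ with $\sy{Size}(s',j+1)$, $\sy{Mem}(y,s')$ and $\forall z(\sy{Mem}(z,s)\to\sy{Mem}(z,s'))$;
\item[($\Gamma$3)] for all $g,y$, exactly one of $\sy{Col}_1(g,y),\dots,\sy{Col}_n(g,y)$ holds.
\end{enumerate}
Obtain $\theta^g$ from $\theta$ by replacing $R_i$ with $E_i$ and $c(\cdot)=i$ with $\sy{Col}_i(g,\cdot)$. With $x,\bar y,\bar z$ ranging over $\sy{Wld}$, and $\sy{Mem}(\bar z,s)$ read coordinatewise, let $\sy{Big}(\nu)$ be
\begin{multline*}
\exists x\exists\bar y\Big[\Big(x=e\vee\bigvee_iE_i(e,x)\Big)\wedge{}\\
\forall s\,\forall j\leq\nu\,\Big(\sy{Size}(s,j)\to\exists g\,\forall\bar z\big(\sy{Mem}(\bar z,s)\to\neg\theta^g(x,\bar y,\bar z)\big)\Big)\Big].
\end{multline*}

\begin{lem}\label{lem:standard}\nm{Standardness}
\begin{enumerate}
\item[(i)] If $\sy{Map}\wedge\Gamma$ is true at a world of a model with skeleton in $\Fr(\phi)$, then every object satisfying $\sy{Big}$ there is a standard number.
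\item[(ii)] Let $F$ be a countable skeleton, $w_0$ a world of $F$, and $X_0\subseteq\mathbb N$. There is a model with skeleton $F$ such that, at $w_0$, the sentence $\sy{Map}\wedge\Gamma$ is true, the objects form the standard model of arithmetic, and $X$ denotes $X_0$. Moreover $\sy{Big}(N)$ is true at $w_0$ whenever some instance at $w_0$, or at a successor of $w_0$, has rank greater than $N$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $H$ be the object structure, and let $x,\bar y$ witness $\sy{Big}(\nu)$ for a non-standard $\nu$. By Lemmas \ref{lem:mirror}(i) and \ref{lem:cert}(i), the instance $(x,\bar y)$ has a certificate $S$ in $\sk(H)$. Put $j=|S|$. By ($\Gamma$1) and $j$ uses of ($\Gamma$2), there is an $s$ with $\sy{Size}(s,j)$ and $\sy{Mem}(z,s)$ for all $z\in S$. As $j\leq\nu$, there is a $g$ such that no tuple from $S$ satisfies $\theta^g(x,\bar y,\bar z)$. By ($\Gamma$3), $g$ determines a colouring of $\sk(H)$. This contradicts the choice of $S$.

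(ii) Identify the worlds of $F$ with a subset $W$ of $\mathbb N$. Expand $(\mathbb N,X_0)$ to a chart with skeleton $F$ and $e=w_0$. Let the numbers $s$ enumerate the finite subsets of $\mathbb N$, with $\sy{Mem}$ as membership and $\sy{Size}(s,j)$ meaning $|s|\leq j$. Let the numbers $g$ enumerate the maps $\mathbb N\to\A$ that are eventually $1$, with $\sy{Col}_i(g,y)$ meaning $g(y)=i$. Then $\Gamma$ holds.

If an instance has rank greater than $N$ and $|s|\leq N$, then some colouring leaves it without a witness in $s\cap W$. Only finitely many values of this colouring matter, so some $g$ does the same. This gives the claim about $\sy{Big}$. Now apply Lemma \ref{lem:mirror}(ii).
\end{proof}

\section{Axiomatizability}

Call a skeleton a \emph{fan} for a simple $\phi$ if it is countable, belongs to $\Fr(\phi)$, and has a world $\rho$ such that the instances at successors of $\rho$ have unbounded ranks.

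\begin{thm}\label{thm:criterion}\nm{Criterion}
Let $\phi$ be a simple agent sentence.
\begin{enumerate}
\item[(i)] $L(\phi)$ is $\Pi^1_1$, and it is unchanged if only countable frames are admitted.
\item[(ii)] If ranks are bounded throughout $\Fr(\phi)$, then one first-order sentence defines $\Fr(\phi)$ and $L(\phi)$ is r.e. Otherwise no set of first-order sentences defines $\Fr(\phi)$ and $L(\phi)$ is not r.e.
\item[(iii)] If $\phi$ has a fan, then $L(\phi)$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose a sentence is true at a world of a model over $\Fr(\phi)$. View the model as a three-sorted structure and take a countable elementary substructure containing that world. The sentence remains true, and the skeleton remains in $\Fr(\phi)$ by Lemma \ref{lem:cert}(iii). For a skeleton coded on $\mathbb N$, the statement that every instance has a certificate is arithmetical. Satisfiability over $\Fr(\phi)$ is therefore $\Sigma^1_1$.

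(ii) If $N$ bounds the ranks, then $\forall x\forall\bar y\,\sy{Rk}_N$ defines $\Fr(\phi)$, and \eqref{eq:re} applies.

Suppose the ranks are unbounded. If a first-order theory defined $\Fr(\phi)$, then by compactness it would be consistent with all the formulas $\neg\sy{Rk}_N(x,\bar y)$ together. This contradicts Lemma \ref{lem:cert}(i).

Next, write the halting set as $\{i\mid\exists\nu\,T(i,\nu)\}$ with $T$ a $\Delta_0$ formula, and consider
\[
\psi_i=\sy{Map}\wedge\Gamma\wedge\exists\nu\big(\sy{Big}(\nu)\wedge T(i,\nu)\big).
\]
If $\psi_i$ is satisfiable over $\Fr(\phi)$, the witness $\nu$ is standard by Lemma \ref{lem:standard}(i), so $i$ is in the halting set. Conversely, let $T(i,N)$ hold. Some member of $\Fr(\phi)$ has an instance of rank greater than $N$, and by Lemma \ref{lem:cert}(iii) a countable member does. Lemma \ref{lem:standard}(ii) gives a model of $\psi_i$. Hence $\neg\psi_i\in L(\phi)$ iff $i$ is outside the halting set, and $L(\phi)$ is not r.e.

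(iii) The set of arithmetical sentences $\alpha(X)$ that hold in $(\mathbb N,X_0)$ for some $X_0$ is $\Sigma^1_1$-complete. We claim that $\alpha$ is in this set iff
\[
\sy{Map}\wedge\Gamma\wedge\forall\nu\,\sy{Big}(\nu)\wedge\alpha
\]
is satisfiable over $\Fr(\phi)$. From left to right, apply Lemma \ref{lem:standard}(ii) to the fan with $w_0=\rho$. From right to left, all objects are standard by Lemma \ref{lem:standard}(i). Together with (i), this proves the statement.
\end{proof}

\section{The Geach Axioms}

Let $G=G(k,l,m,r)$. For a fixed colouring $c$, it is true at $w$ for every $V$ iff
\begin{equation}\label{eq:geach}
wR_c^ku\ \text{ and }\ wR_c^mv\quad\text{imply}\quad R_c^l(u)\cap R_c^r(v)\neq\emptyset .
\end{equation}
Sufficiency is clear, and for necessity one takes $V=R_c^l(u)$.

It follows that $G$ is simple. Let $\bar y$ list the $k+m$ non-initial worlds of two walks from $x$, and let $\bar z$ list the $l+r$ non-initial worlds of two walks from their ends. The formula $\theta$ says that if the first two are $R_c$-walks, then the last two are $R_c$-walks with a common endpoint.

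Both \eqref{eq:geach} and tameness are unchanged when $(k,l)$ and $(m,r)$ are exchanged. \emph{We therefore assume $l\leq r$ in the proofs of this section.}

\subsection{The Tame Axioms}

\begin{prop}\label{prop:tame}\nm{Definability}
If $G$ is tame, then one first-order sentence defines $\Fr(G)$.
\end{prop}

\begin{proof}
We express failure of $G$ in first-order terms. As in Lemma \ref{lem:cert}(ii), we may quantify over a bounded number of worlds and over a colouring $c_0$ of those worlds. Given $c_0$, call a colour \emph{admissible} for $y$ if it is $c_0(y)$, or if $c_0(y)$ is undefined.

\medskip\noindent\textbf{(T1):}
Here $l\leq1$ and $r\leq2$. Quantify over the two walks from $w$ to $u$ and $v$, and over a colouring $c_0$ of all their worlds that makes them $R_c$-walks. The sets $Z=R_c^l(u)$ and $Y=R_c(v)$ depend only on $c_0$. If $r\leq1$, no other colour matters. If $r=2$, then $c_0$ extends to a colouring with $R_c^2(v)\cap Z=\emptyset$ iff every $y\in Y$ has an admissible colour $i$ with $R_i(y)\cap Z=\emptyset$.

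\medskip\noindent\textbf{(T2):}
If $k=0$, then $l=m+r$, and $l\leq r$ gives $m=0$. So in any case $m=0$ and $r=k+l$. Then $v=w$ and $R_c^l(u)\subseteq R_c^r(v)$. Thus \eqref{eq:geach}, taken at all worlds, says that the endpoint of any $R_c$-walk of length $k$ starts an $R_c$-walk of length $l$. For $l=0$ this is trivial. For $l\geq1$ it holds iff every such endpoint has an $R_c$-successor, because that successor is again the endpoint of a walk of length $k$. Failure of the last condition involves the colours of at most $k+1$ worlds.

\medskip\noindent\textbf{(T3):}
Here $u=v=w$, $l=1$ and $r=3$. Quantify over $w$ and its colour $c_0(w)$, and put $U=R_{c_0(w)}(w)$. Call $y$ \emph{quiet} under $c$ if $R_c(y)\cap U=\emptyset$. An extension $c$ of $c_0$ refutes \eqref{eq:geach} at $w$ iff all $R_c$-successors of members of $U$ are quiet. Define
\begin{align*}
Q&=\{y\notin U\mid R_i(y)\cap U=\emptyset\text{ for some $i$ admissible for }y\},\\
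Q'&=\{y\in U\mid R_i(y)\subseteq Q\text{ for some $i$ admissible for }y\}.
\end{align*}
We claim that a refuting extension exists iff every $x\in U$ has an admissible colour $i$ with $R_i(x)\subseteq Q\cup Q'$. This condition is first-order.

Suppose $c$ refutes. A quiet world outside $U$ lies in $Q$. The $R_c$-successors of a quiet world inside $U$ are outside $U$ and quiet, so that world lies in $Q'$. Hence $R_c(x)\subseteq Q\cup Q'$ for all $x\in U$.

Conversely, assume the condition. Give the worlds of $Q$ and $Q'$ colours that witness their membership. Give the worlds of $U\setminus Q'$ the colours supplied by the condition, and all others any admissible colour. Then every world of $Q\cup Q'$ is quiet, and $R_c(x)\subseteq Q\cup Q'$ for all $x\in U$.
\end{proof}

\subsection{Chains}

We describe skeletons as directed graphs with three kinds of edges. A \emph{plain} edge belongs to every $R_i$, an \emph{on-edge} to $R_1$ only, and an \emph{off-edge} to $R_2,\dots,R_n$ only. Under a colouring, a world is \emph{on} if its colour is $1$ and \emph{off} otherwise. An unqualified \emph{walk} may use edges of any kind.

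\begin{defn}\nm{Meetings}
For $0\leq j\leq l$, a \emph{$j$-meeting} of the pair $(u,v)$ consists of a walk of length $l-j$ from $u$ and a walk of length $r-j$ from $v$ with the same endpoint. A $0$-meeting is \emph{live} under $c$ if both walks are $R_c$-walks. The pair is \emph{joinable} if every colouring makes some $0$-meeting live. It is \emph{clean} if it has no $j$-meeting with $j\geq1$.
\end{defn}

\begin{lem}\label{lem:gadget}\nm{Chain}
Let $G$ not be tame, and let $N\geq1$. There is a finite skeleton $B_N$ with worlds $w,u,v$, not necessarily distinct, and further distinct worlds $q_0,\dots,q_{N+1}$, such that:
\begin{enumerate}
\item[(i)] there are plain walks of length $k$ from $w$ to $u$ and of length $m$ from $w$ to $v$;
\item[(ii)] $(u,v)$ is clean and has exactly $N+1$ $0$-meetings $\mu_0,\dots,\mu_N$;
\item[(iii)] $\mu_i$ passes through $q_i$, and it is live iff
\[
(i=0\text{ or $q_i$ is on})\quad\text{and}\quad(i=N\text{ or $q_{i+1}$ is off}).
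\]
\end{enumerate}
\end{lem}

\begin{proof}
Start with plain paths of lengths $k$ and $m$ from $w$ to $u$ and $v$, sharing only $w$. A path of length $0$ identifies its ends. We first extend these paths by new worlds to a tree $T$ with root $w$, and then add edges outside $T$. Whatever the tree,
\begin{equation}\label{eq:tree}
\text{no meeting of $(u,v)$ lies within $T$.}
\end{equation}
Indeed, if a $j$-meeting did, then $u$ and $v$ would both lie on the branch from $w$ to its endpoint, which forces $km=0$. The depth of the endpoint would be both $k+l-j$ and $m+r-j$, so (T2) would hold.

Since (T1) fails, there are two cases.

\medskip\noindent\textbf{Case $l\geq2$:}
Attach plain paths of length $l-2$ from $u$ to a world $b$, and of length $r-2$ from $v$ to a world $b'$. Make the $q_i$ with even $i$ plain successors of $b$, and those with odd $i$ plain successors of $b'$. This is $T$. For $0\leq i\leq N$ add a new world $t_i$ without successors, and two edges:
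\begin{itemize}
\item $q_i\to t_i$, which is plain if $i=0$ and an on-edge otherwise;
\item $q_{i+1}\to t_i$, which is plain if $i=N$ and an off-edge otherwise.
\end{itemize}
Let $\mu_i$ be the meeting at $t_i$ whose walk from $u$ passes through the even one of $q_i,q_{i+1}$, and whose walk from $v$ passes through the odd one. It satisfies (iii).

Consider any $j$-meeting. By \eqref{eq:tree} it ends at some $t_i$. Its walks have different penultimate worlds, since otherwise deleting the last edge would give a meeting within $T$. Suppose the walk from $u$ passed through the odd world and the walk from $v$ through the even one. The first requires $k=0$ and the second $m=0$. The lengths would then be $l-j=r$ and $r-j=l$, so $l=r$ and (T2) would hold. Hence the walks pass the other way round, and as walks in a tree are unique, the meeting is $\mu_i$.

\medskip\noindent\textbf{Case $l\leq1$ and $r\geq3$:}
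Attach plain paths of length $l$ from $u$ to a world $t$, and of length $r-3$ from $v$ to a world $b$. This is $T$. Add the worlds $q_i$ outside $T$, and for $0\leq i\leq N$ three edges:
\begin{itemize}
\item $b\to q_i$, which is plain;
\item $q_i\to q_{i+1}$, which is plain if $i=0$ and an on-edge otherwise;
\item $q_{i+1}\to t$, which is plain if $i=N$ and an off-edge otherwise.
\end{itemize}
Let $\mu_i$ consist of the path from $u$ to $t$ and the walk $v\to\dots\to b\to q_i\to q_{i+1}\to t$. It satisfies (iii).

Consider any meeting. We first show that it is a $0$-meeting ending at $t$. This is trivial for $l=0$, so let $l=1$. The endpoint is $u$ or a successor of $u$. It is not one of the $q_i$, for that would require $u=b$, that is $k=m=0$ and $r=3$, which is (T3). So the walk from $u$ lies in $T$, and by \eqref{eq:tree} the walk from $v$ leaves $T$. It can return to $T$ only at $t$, which has no successors. This proves the claim.

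By \eqref{eq:tree}, for either value of $l$, the walk from $v$ leaves $T$. It first does so from $b$, after exactly $r-3$ steps. It is then at some $q_i$ with two steps left. Since $t$ has no loop, these steps are $q_i\to q_{i+1}\to t$, and the meeting is $\mu_i$.
\end{proof}

\subsection{Completing the Frame}

The skeleton $B_N$ takes care of one pair. We must supply witnesses for the other pairs without giving this one an easier witness.

\begin{lem}\label{lem:completion}\nm{Completion}
Let $l\leq r$ and $r\geq2$. Every countable skeleton $F_0$ is a substructure of a countable skeleton $F$ such that every pair is joinable in $F$, and every pair that is clean and joinable in $F_0$ has the same meetings in $F$ as in $F_0$.
\end{lem}

\begin{proof}
Obtain $F_{s+1}$ from $F_s$ by treating every pair $(y,y')$ that is not joinable in $F_s$ as follows. If $l=0$, add a plain path of length $r$ from $y'$ to $y$. If $l\geq1$, add a new world $z$ and plain paths of length $l$ from $y$ to $z$ and of length $r$ from $y'$ to $z$. All interior worlds of these paths are new and distinct. No edge between old worlds is added.

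Let $F$ be the union of the $F_s$. Joinability persists in extensions, and every pair from $F_s$ is joinable in $F_{s+1}$. So every pair is joinable in $F$. By induction, it remains to show that a pair $(u,v)$ that is clean and joinable in $F_s$ gains no meeting in $F_{s+1}$.

Let $l=0$. A new meeting is a walk of length $r$ from $v$ to $u$ through a new world. It contains the whole path added for some $(y,y')$, and so it equals that path. Then $(u,v)=(y,y')$, although $(y,y')$ was not joinable.

Let $l\geq1$. No edge leads from a new world to an old one, so a new meeting ends at a new world, and both of its walks have positive length. Choose a new $j$-meeting with $j$ maximal. If its walks had the same penultimate world, deleting the last edge would give a $(j+1)$-meeting. This can be neither old, by cleanness, nor new, by maximality.

Hence the endpoint is the world $z$ added for some $(y,y')$. One walk ends with the whole path from $y$, and the other with the whole path from $y'$. If the walk from $u$ ends with the path from $y$, then $l-j\geq l$, so $j=0$ and $(u,v)=(y,y')$. Otherwise $l-j\geq r$, so $j=0$, $l=r$ and $(u,v)=(y',y)$. Joinability is symmetric when $l=r$. In both cases, then, $(y,y')$ was joinable in $F_s$, a contradiction.
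\end{proof}

We can now state and prove the main result.

\begin{thm}\label{thm:geach}\nm{Classification}
Let the number of agents be a fixed finite $n\geq2$, and let $G$ be the axiom $P_a^kK_a^lp\to K_a^mP_a^rp$. If one of \textup{(T1)--(T3)} holds, then one first-order sentence defines $\Fr(G)$ and $L(G)$ is recursively enumerable. Otherwise no set of first-order sentences defines $\Fr(G)$ and $L(G)$ is $\Pi^1_1$-complete.
\end{thm}

\begin{proof}
The first statement follows from Proposition \ref{prop:tame} and \eqref{eq:re}. For the second it suffices, by Theorem \ref{thm:criterion}, to build a fan.

The pair $(u,v)$ of $B_N$ is joinable. Indeed, given a colouring, take the largest $i\leq N$ such that $i=0$ or $q_i$ is on. Then $\mu_i$ is live.

Let $F_0$ be the disjoint union of all the $B_N$, together with a new world $\rho$ that has a plain edge to the world $w$ of each $B_N$. No edge enters $\rho$, so the meetings of the distinguished pairs are unchanged. Take $F$ from Lemma \ref{lem:completion}. All its pairs are joinable, so $F\in\Fr(G)$ by \eqref{eq:geach}.

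Consider in $F$ the instance given by the plain walks from $w$ to $u$ and $v$ in $B_N$. Its antecedent holds under every colouring, and its only possible witnesses are still $\mu_0,\dots,\mu_N$. Given $i$ with $0\leq i\leq N$, turn $q_1,\dots,q_i$ on and $q_{i+1},\dots,q_N$ off. Then $\mu_i$ is the only live meeting, so every certificate contains $q_i$. The rank therefore exceeds $N$, and $F$ is a fan.
\end{proof}

\section{Beyond the Geach Axioms}

The upper bound $\Pi^1_1$ depends on simplicity. It fails even for axioms built from $\top$ and $\bot$ alone, which in ordinary modal logic are trivially first-order definable. Let
\[
\sigma:\qquad P_a^4\top\wedge P_a^3K_a\bot\ \to\ P_a\big(P_aK_aP_a\top\wedge P_aK_aK_a\bot\big).
\]

\begin{thm}\label{thm:so}\nm{Second-Order Logic}
Let $n\geq2$, and admit object domains of any cardinality. Then $L(\sigma)$ is many-one equivalent to the set of valid sentences of full second-order logic.
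\end{thm}

\begin{proof}
Membership in $\Fr(\sigma)$ is expressed by a second-order sentence, so the standard translation reduces $L(\sigma)$ to second-order validity.

For the converse, add to the signature of charts a unary predicate $I$, a binary predicate $\sy{In}$, unary functions $f,g$ and a binary function $\pi$. Call $y$ \emph{neutral} if $E_1(y)=\dots=E_n(y)$, and then write $E(y)$ for this set. Let $\Delta$ be a first-order sentence saying:
\begin{enumerate}
\item $e$ is neutral, $E(e)\neq\emptyset$, and each $y\in E(e)$ is neutral with $E(y)=\{f(y),g(y)\}$;
\item for each $y\in E(e)$, the elements $f(y)$ and $g(y)$ are neutral, and $E(f(y))$ and $E(g(y))$ partition $I$ into two non-empty \emph{parts};
\item each member of $I$ has an $E_1$-successor and has no $E_i$-successor for $i\geq2$;
\item $\pi$ maps $I^2$ injectively into $I$;
\item $\emptyset$, $I$ and all the parts in item 2 have the form $\{s\in I\mid\sy{In}(s,t)\}$ for some $t$.
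\end{enumerate}

Suppose $\sy{Map}\wedge\Delta$ is true at a world of a model over $\Fr(\sigma)$, with object structure $H$. By items 1, 2 and 4, the set $I$ is infinite. Let $Z$ be a non-empty proper subset of $I$. In $\sk(H)$, colour $Z$ with $1$ and everything else with $2$. The worlds three steps from $e$ are exactly those of $I$, and among them $P_a\top$ holds exactly on $Z$. So the antecedent of $\sigma$ is true at $e$.

By Lemma \ref{lem:mirror}(i), the consequent is true as well. Thus some $y\in E(e)$ has a part included in $Z$ and a part disjoint from $Z$. These are different parts, being non-empty, and hence the first equals $Z$. By item 5, \emph{every} subset of $I$ is coded by some $t$.

Conversely, let $I$ be any infinite set. Take as worlds the members of $I$, two further worlds $e$ and $o$, and worlds $y_Z,y'_Z$ for every non-empty proper $Z\subseteq I$. Draw the plain edges
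\[
e\to y_Z,\qquad y_Z\to y'_Z,\qquad y_Z\to y'_{I\setminus Z},\qquad y'_Z\to s\quad(s\in Z),
\]
and the on-edges $s\to o$ for $s\in I$. Only $e$ starts a walk of length $4$. At $e$, the antecedent of $\sigma$ says that the set $Z$ of members of $I$ that are on is non-empty and proper, and then $y_Z$ witnesses the consequent. So this skeleton is in $\Fr(\sigma)$. It has $2^{|I|}$ worlds, enough to code all subsets of $I$, and it expands to a chart satisfying $\Delta$. Lemma \ref{lem:mirror}(ii) gives a model of $\sy{Map}\wedge\Delta$ with the given $I$.

Now let $\alpha$ be a second-order sentence without non-logical symbols, written with individual and relation variables. Obtain a first-order sentence $\alpha^*$ by restricting individuals to $I$, coding tuples with $\pi$, and replacing relation variables with codes $t$. By the above, $\alpha$ has an infinite model iff $\sy{Map}\wedge\Delta\wedge\alpha^*$ is satisfiable over $\Fr(\sigma)$. Finally, an arbitrary second-order sentence $\beta$ is invalid iff the sentence ``some non-empty subset carries a structure falsifying $\beta$'' has an infinite model. This reduces second-order validity to $L(\sigma)$.
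\end{proof}

\section{Knowing Who Revisited}

The formula $\KW=\exists xK_a(x=a)$ is true at $w$ iff the colouring is constant on $R_c(w)$. It does not say that the constant value is $c(w)$: the agent may be sure who she is and be wrong. The proof of \cite[Proposition 8]{Achen} uses that further equality, which is available on reflexive frames but not on all transitive ones.

\begin{prop}\nm{Mistaken Identity}
There is a transitive skeleton on which $\KW$ is valid and $K_ap\to K_aK_ap$ is not.
\end{prop}

\begin{proof}
Let $W=\{w,u,v\}$, $R_1=\{(w,u)\}$ and $R_2=\{(u,v)\}$, with any other relations empty. All relations are transitive, and $\KW$ is valid since no world has two successors. If $c(w)=1$, $c(u)=2$ and $V=\{u\}$, then $K_ap$ is true at $w$ and $K_aK_ap$ is false there.
\end{proof}

On which transitive frames, then, does Hintikka's proviso do its job? With $\mathbf4$ standing for $\forall x(K_xp\to K_xK_xp)$, put
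\begin{align*}
\chi_0&=\mathbf4\wedge\big(\KW\to(K_ap\to K_aK_ap)\big),\\
\chi_1&=\mathbf4\wedge\big(\KW\wedge K_a\KW\to(K_ap\to K_aK_ap)\big).
\end{align*}

\begin{thm}\label{thm:who}\nm{Knowing That One Knows Who}
For every finite $n\geq2$, the logic $L(\chi_0)$ is recursively enumerable and the logic $L(\chi_1)$ is $\Pi^1_1$-complete.
\end{thm}

\begin{proof}
A colouring with $c(w)=i$ and constant value $j$ on $R_i(w)$ exists iff $i=j$ or $w\notin R_i(w)$. Hence $\Fr(\chi_0)$ consists of the transitive skeletons in which, for all $i$ and $j$, the conditions $w\notin R_i(w)$ and $wR_iuR_jv$ imply $wR_iv$. So \eqref{eq:re} applies.

The sentence $\chi_1$ is simple. Its instances are triples $(w,u,v)$ and its witnesses are triples $(z,z',z'')$. The formula $\theta$ says that $wR_iuR_iv$ implies $wR_iv$ for each $i$, and that if $wR_cuR_cv$ but not $wR_cv$, then
\[
z\in\{w\}\cup R_c(w),\qquad z',z''\in R_c(z),\qquad c(z')\neq c(z'').
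\]
By Theorem \ref{thm:criterion} it suffices to build a fan.

For each $N\geq1$ take a separate component with worlds $w$, $\kappa$, $u_0,\dots,u_{N+1}$ and $y_1,\dots,y_N$. Write $y_0$ for $w$ and $y_{N+1}$ for $u_{N+1}$, and put
\begin{align*}
R_1(w)&=\{u_0,\dots,u_{N+1}\}, & R_2(u_0)&=\{y_0,y_1,\kappa\},\\
R_1(\kappa)&=\{\kappa,u_0\}, & R_2(u_i)&=\{y_i,y_{i+1}\}\quad(1\leq i\leq N).
\end{align*}
Add two worlds $\rho$ and $\kappa_*$. Let $R_1(\kappa_*)=\{\kappa_*,\rho\}$, and let $R_2(\rho)$ consist of $\kappa_*$ and the worlds $w$ of all components. All other successor sets are empty. There is no $R_2$-walk of length two, and every $R_1$-walk of length two begins with a loop. So all relations are transitive.

To check validity, suppose that $\KW\wedge K_a\KW$ is true at a world $x$ under $c$, while $R_c^2(x)\not\subseteq R_c(x)$. Let $j$ be the common colour of $R_c(x)$. Transitivity gives $j\neq c(x)$, and only $R_1$ and $R_2$ are non-empty, so $\{c(x),j\}=\{1,2\}$. We go through the worlds that have successors.
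\begin{itemize}
\item If $x$ is $\kappa$ or $\kappa_*$, then $x\in R_c(x)$, which gives $j=c(x)$.
\item If $x=u_i$ with $1\leq i\leq N$, then $j=1$ and $R_c^2(x)$ is empty.
\item If $x=u_0$, then $c(u_0)=2$ and $c(\kappa)=1$, so $\KW$ fails at $\kappa\in R_c(x)$. The case $x=\rho$ is the same, with $\kappa_*$ for $\kappa$.
\item If $x=w$, then $c(w)=1$ and all the $u_i$ have colour $2$. Truth of $\KW$ at $u_0,\dots,u_N$ gives $1=c(y_0)=c(y_1)=\dots=c(y_{N+1})=2$.
\end{itemize}
Each case is contradictory, so the skeleton is in $\Fr(\chi_1)$.

Finally consider the instance $(w,u_0,y_1)$ in the $N$th component. For $0\leq i\leq N$, colour $\kappa,y_0,\dots,y_i$ with $1$ and everything else with $2$. Then $wR_cu_0R_cy_1$ but not $wR_cy_1$. The only world of $\{w\}\cup R_c(w)$ with $R_c$-successors of two colours is $u_i$. So every certificate contains $u_0,\dots,u_N$, and the skeleton is a fan.
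\end{proof}

All of this disappears if the agent is required to be right about who she is. Put $\KW^+=\exists x(x=a\wedge K_a(x=a))$, which is equivalent to $\KW$ on reflexive frames.

\begin{prop}\nm{Rightly Knowing Who}
Let $G$ be any Geach axiom and $d$ its modal depth. The sentence $\big(\bigwedge_{j<d}K_a^j\KW^+\big)\to G$ is valid on a skeleton iff every $R_i$ satisfies \eqref{eq:geach} in place of $R_c$. The logic of its frames is therefore recursively enumerable.
\end{prop}

\begin{proof}
Constant colourings satisfy the antecedent, which gives necessity. Conversely, let the antecedent be true at $w$, and let $c(w)=i$. Then every world within $d$ $R_c$-steps of $w$ has colour $i$, so $G$ is evaluated at $w$ as if $K_a$ were the box of $R_i$. The last statement follows from \eqref{eq:re}.
\end{proof}

\section{Conclusion}

For each finite $n\geq2$ we have determined which Geach axioms can be indexed by one non-rigid name without making frame completeness impossible for effective calculi. They are those that satisfy (T1), (T2) or (T3), and all the others have $\Pi^1_1$-complete logics. Positive introspection on transitive frames crosses the same border when its proviso is strengthened from $\KW$ to $\KW\wedge K_a\KW$. With arbitrary object domains, a variable-free axiom reaches full second-order logic.

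Two matters are left open. In the tame cases we have proved recursive enumerability, but not the completeness of any particular calculus. Our lower bounds also use the object sort, so they do not settle the complexity of the agent sentences in these logics.

\end{document}
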